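# The QAP-Polytope and Centered Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n\ge 3$, the affine hull, the dimension, and the trivial facets of the quadratic assignment polytope $\mathcal{QAP}_n$ are known. Jünger and Kaibel derived them by means of their "star-transformation". We give a shorter proof that works with the original polytope. Every valid equation can be centered, so that its coefficients sum to zero along rows and columns. Averaging it over the assignments through a node or an edge then shows that all its coefficients vanish. The trivial facets follow from one alternating sum. We also recover the non-redundant equation systems of Jünger and Kaibel and their corresponding theorem on the star-polytope. The proofs use only elementary linear algebra and cover all $n\ge3$ without computer checks.

**Keywords:** Quadratic Assignment Problem, Polyhedral Combinatorics, QAP-Polytope, Affine Hull

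**MSC Classification:** 90C09, 90C10, 90C27

## 1 Introduction

A polyhedral study of a combinatorial optimization problem usually begins with three questions: which equations hold for the polytope, what is its dimension, and which bounds on the variables define facets? For the *quadratic assignment problem* in the form of Lawler (1963),

$$
\min\Big\{\sum_{i<k}\sum_{j\ne l} d_{ijkl}\,x_{ij}x_{kl}+\sum_{i,j}c_{ij}x_{ij}\ \Big|\ (x_{ij})\text{ is an } n\times n \text{ permutation matrix}\Big\},
$$

these first questions have taken considerable work.

Barvinok (1992) obtained the dimension and some facets from representation theory. Rijal (1995) and Padberg and Rijal (1996) used direct polyhedral methods. Jünger and Kaibel (1997) simplified their treatment by projecting the polytope onto an isomorphic "star-polytope". There they construct three families of sparse linear combinations of vertices, from which they generate all unit vectors in eight steps. This argument assumes $n\ge6$, and the cases $n=3,4,5$ are left to a computer.

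Algebraic routes to the equations are also available, and they extend to higher degrees. Doty (2021) describes the span of the Kronecker powers of permutation matrices by a linear system, using Schur–Weyl duality. Rhoades (2023) treats polynomial functions on permutation matrices by means of Gröbner theory and the Schensted correspondence.

In this paper, we work with the equations instead of combining vertices. An orthogonal projection brings every equation into a *centered* form, and one averaging formula shows that a valid centered equation is trivial. This determines the affine hull, and counting the centered forms gives the dimension. The facet proof is independent of both results. For all $n\ge 3$, we thus obtain the complete statements of Theorems 11, 15, and 16 of Jünger and Kaibel (1997). No result from the papers cited here is assumed.

The theorems are known, and the ingredients of the proofs have precedents. Centering the coefficients of a permutation statistic goes back to Hoeffding (1951); see Zhao *et al.* (1997) and Zhang (2026) for arrays with more indices. Centered forms are a degree-two version of the harmonic presentations of Filmus and Lindzey (2022), who prove uniqueness for perfect matchings and have announced it for the symmetric group as well. Aurora and Tiwary (2020) prove facet results by joining the vertices outside a face through transpositions, and they use a twelve-term alternating identity of Aurora and Mehta (2018). We follow that pattern with the classical alternating sum over four indices. The dependencies among the equations in Section 4.1 occur, case by case, in the proof of Jünger and Kaibel. Our contribution is the short direct argument, in particular the proof of Proposition 2.

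Section 2 fixes the notation. Section 3 contains the centering and averaging argument. In Section 4 we deduce the theorems, first for $\mathcal{QAP}_n$ and then for the star-polytope.

## 2 The Polytope $\mathcal{QAP}_n$

### 2.1 The Graph and the Polytope

We use the graph formulation of Jünger and Kaibel. Throughout, $n\ge3$ and $\mathcal N=\{1,\dots,n\}$. The rows and columns of $\mathcal V_n=\mathcal N\times\mathcal N$ are called *lines*. The graph $\mathcal G_n=(\mathcal V_n,\mathcal E_n)$ joins two nodes if no line contains both. We write $[i,j,k,l]$ for the edge $\{(i,j),(k,l)\}$. The *mate* of $e=[i,j,k,l]$ is $e'=[i,l,k,j]$.

The $n$-cliques of $\mathcal G_n$ are the sets $\{(i,\pi(i))\mid i\in\mathcal N\}$, where $\pi$ is a permutation. The *incidence vector* $(x,y)\in\mathbb R^{\mathcal V_n}\times\mathbb R^{\mathcal E_n}$ of a clique has ones at its nodes and edges, and zeros elsewhere. The polytope $\mathcal{QAP}_n$ is the convex hull of the incidence vectors of all $n$-cliques.

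We regard $y\in\mathbb R^{\mathcal E_n}$ as a symmetric function of two nodes. Thus $y(v,w)=y_{\{v,w\}}$ if $\{v,w\}$ is an edge, and $y(v,w)=0$ otherwise, in particular if $v=w$. For $S,T\subseteq \mathcal V_n$ we put

$$
x(S)=\sum_{v\in S}x_v,\qquad y(S,T)=\sum_{v\in S}\sum_{w\in T}y(v,w),
$$

omitting braces around single nodes. Note that $y(S,S)$ counts every edge within $S$ twice.

### 2.2 The Standard Equations

A *form* is an affine function $f(x,y)=\gamma+c^Tx+d^Ty$ on $\mathbb R^{\mathcal V_n}\times\mathbb R^{\mathcal E_n}$. For each line $L$ and each node $v\notin L$, we define the *standard forms*

$$
X_L=x(L)-1,\qquad Y_{v,L}=y(v,L)-x_v .
$$

An $n$-clique has exactly one node on each line. Hence the $2n+2n^2(n-1)$ equations

$$
X_L=0,\qquad Y_{v,L}=0\qquad\qquad(L\text{ a line},\ v\notin L) \tag{1}
$$

are valid for $\mathcal{QAP}_n$.

## 3 A Different Representation: Centered Forms

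### 3.1 Centering

Call $c\in\mathbb R^{\mathcal V_n}$ *centered* if $c(L)=0$ for every line $L$. Call $d\in\mathbb R^{\mathcal E_n}$ *centered* if $d(v,\cdot)$ is centered for every node $v$. A form $\gamma+c^Tx+d^Ty$ is *centered* if both $c$ and $d$ are.

**Lemma 1.** *Every form is the sum of a centered form and a linear combination of standard forms.*

*Proof.* For $v\in L$ we always have $d(v,L)=0$. So $d$ is centered exactly if it is orthogonal to the edge parts of all $Y_{v,L}$. By orthogonal projection, we achieve this by subtracting a combination of the $Y_{v,L}$. In the same way, we then center $c$ by subtracting a combination of the $X_L$, which leaves $d$ unchanged. □

### 3.2 Averaging

Let $I,J\subseteq\mathcal N$ have complements $\bar I,\bar J$. Every centered $a\in\mathbb R^{\mathcal V_n}$ satisfies

$$
a(\bar I\times\bar J)=-a(I\times\bar J)=a(I\times J). \tag{2}
$$

**Proposition 2.** *A centered form that vanishes on $\mathcal{QAP}_n$ is the zero form.*

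*Proof.* Let $f=\gamma+c^Tx+d^Ty$ be such a form. Let $K$ be a clique with one or two nodes, occupying the rows in $I$ and the columns in $J$. Put

$$
B=I\times J,\qquad W=\bar I\times\bar J,\qquad m=n-|K|.
$$

Choose an $n$-clique containing $K$ uniformly at random. Its remaining nodes form a random $m$-clique in the $m\times m$ block $W$. Each node of $W$ occurs with probability $1/m$, and each edge within $W$ with probability $p=1/(m(m-1))$. If $m=1$, there are no such edges, and we put $p=0$. The mean value of $f$ is therefore

$$
\gamma+c(K)+\tfrac12 d(K,K)+\frac{c(W)+d(K,W)}{m}+\frac p2\,d(W,W).
$$

By (2), we may replace $W$ by $B$ in $c$ and in either argument of $d$. Hence

$$
0=\gamma+c(K)+\tfrac12 d(K,K)+\frac{c(B)+d(K,B)}{m}+\frac p2\,d(B,B). \tag{3}
$$

First let $K=\{v\}$. Then $B=\{v\}$, and (3) reads

$$
0=\gamma+\frac{n}{n-1}\,c_v .
$$

Thus $c$ is constant. Since it is centered, $c=0$, and so $\gamma=0$.

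Now let $K$ be an edge $e$ for which $|d_e|$ is largest. The only edges in the $2\times2$ block $B$ are $e$ and its mate $e'$, so (3) reads

$$
0=\frac{n}{n-2}\,d_e+p\,(d_e+d_{e'}).
$$

Multiply by $d_e$. Since $d_e(d_e+d_{e'})\ge0$ by the choice of $e$, we obtain $d_e=0$, and thus $d=0$. □

### 3.3 Counting

From now on, let $s=\binom n2$ and $t=\binom{n-1}2=s-n+1$.

**Lemma 3.** *The centered forms constitute a vector space of dimension $1+(n-1)^2+(t-1)^2+t^2$.*

*Proof.* The constant $\gamma$ contributes $1$. The vector $c$ contributes $(n-1)^2$, because arbitrary values outside the last row and column extend uniquely to a centered vector.

To count the vectors $d$, put $D_{(i,k),(j,l)}=d_{[i,j,k,l]}$. This identifies $\mathbb R^{\mathcal E_n}$ with the space of matrices $D$, indexed by ordered pairs of distinct indices, that satisfy

$$
D_{(i,k),(j,l)}=D_{(k,i),(l,j)}. \tag{4}
$$

The vector $d$ is centered exactly if the sums of $D$ over $k$ and over $l$ vanish, the other three indices being fixed. By (4), the sums over $i$ and over $j$ then vanish as well. Let $Z$ be the space of $n\times n$ matrices with zero diagonal and zero line sums. The four conditions say that every row and every column of $D$ belongs to $Z$, that is, $D\in Z\otimes Z$.

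Split $Z=Z^+\oplus Z^-$ into symmetric and skew-symmetric matrices. Reversing both pairs acts as $+1$ on $Z^+\otimes Z^+$ and $Z^-\otimes Z^-$, and as $-1$ on the two mixed products. By (4), the centered vectors $d$ therefore correspond to

$$
(Z^+\otimes Z^+)\oplus(Z^-\otimes Z^-).
$$

A matrix in $Z^\pm$ is given by $s$ entries subject to $n$ row sum conditions. Multipliers $a_1,\dots,a_n$ give a dependency among these conditions exactly if $a_i\pm a_k=0$ for all $i<k$. For $Z^+$ this forces $a=0$, since $n\ge3$. For $Z^-$ it says that $a$ is constant. Hence $\dim Z^+=s-n=t-1$ and $\dim Z^-=t$. □

## 4 Affine Hulls, Dimensions, and Trivial Facets

### 4.1 Basic Facial Structures of $\mathcal{QAP}_n$

To describe the non-redundant subsystems of (1), fix any row $P$ and any column $Q$, and let $o$ be their common node. The other $2n-2$ lines, and the nodes outside $P\cup Q$, are called *inner*. Every inner line $L$ meets $P\cup Q$ in exactly one node $v_L$.

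**Theorem 4.** *Let $n\ge3$.*

*(i) The affine hull of $\mathcal{QAP}_n$ is the solution set of (1).*

*(ii) We have*

$$
\begin{aligned}
\dim(\mathcal{QAP}_n)&=(n-1)^2+(t-1)^2+t^2\\
&=\dim\big(\mathbb R^{\mathcal V_n}\times\mathbb R^{\mathcal E_n}\big)-(2n^3-5n^2+5n-2).
\end{aligned}
$$

*(iii) A complete and non-redundant equation system for $\mathcal{QAP}_n$ results from (1) by deleting the following forms, where all choices are arbitrary:*

- *(a) one form $X_L$;*
- *(b) for each inner node $v$, one form $Y_{v,L}$;*
- *(c) all $Y_{o,L}$, all $Y_{v,P}$ with $v\in Q\setminus o$, and all $Y_{v,Q}$ with $v\in P\setminus o$;*
- *(d) for each unordered pair of distinct inner lines $L,M$, exactly one of $Y_{v_L,M}$ and $Y_{v_M,L}$;*
- *(e) for one pair $L_0,M_0$ of distinct parallel inner lines, also the form not chosen in (d).*

In Theorem 15(iii) of Jünger and Kaibel, our item (c) appears as c)–e), item (d) as f)–h), and item (e) as i).

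*Proof.* (i) Decompose a form vanishing on $\mathcal{QAP}_n$ according to Lemma 1. Its centered part vanishes on $\mathcal{QAP}_n$ too, and hence is zero by Proposition 2. So every valid equation is a linear combination of (1).

(ii) By Lemma 1 and Proposition 2, each affine function on $\operatorname{aff}(\mathcal{QAP}_n)$ is the restriction of exactly one centered form. These functions form a space of dimension $\dim(\mathcal{QAP}_n)+1$, so Lemma 3 gives the first formula. As $\mathcal G_n$ has $n^2$ nodes and $2s^2$ edges, the codimension is

$$
\begin{aligned}
(2n-1)+\big(s^2-(t-1)^2\big)+\big(s^2-t^2\big)&=(2n-1)+n^2(n-2)+(n-1)^3\\
&=2n^3-5n^2+5n-2.
\end{aligned}
$$

(iii) The number of deleted forms is

$$
1+(n-1)^2+4(n-1)+\binom{2n-2}{2}+1=3n^2-3n+2,
$$

so $2n^3-5n^2+5n-2$ forms remain. By (i) and (ii), it suffices to show that they span all standard forms. We use three identities, in which $v$ is any node in (6), and $L\ne M$ are any two lines in (7):

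$$
\sum_{\text{rows }L}X_L=\sum_{\text{columns }L}X_L, \tag{5}
$$

$$
\sum_{\text{rows }L\not\ni v}Y_{v,L}=\sum_{\text{columns }L\not\ni v}Y_{v,L}, \tag{6}
$$

$$
X_L+\sum_{v\in L\setminus M}Y_{v,M}=X_M+\sum_{v\in M\setminus L}Y_{v,L}. \tag{7}
$$

Indeed, both sides equal $x(\mathcal V_n)-n$ in (5), $y(v,\mathcal V_n)-(n-1)x_v$ in (6), and $x(L\cap M)+y(L,M)-1$ in (7).

Write $\equiv$ for congruence modulo the span of the remaining forms. By transposition, we may assume that $L_0$ and $M_0$ are rows.

By (5), all $X_L\equiv0$. By (6), $Y_{v,L}\equiv0$ whenever $v$ is inner. For distinct inner lines $L,M$, identity (7) now reduces to $Y_{v_L,M}\equiv Y_{v_M,L}$. Both are congruent to zero, since one of them remains, except possibly for the pair $L_0,M_0$. Let $g$ be either of the two forms of that pair.

Next, (6) gives $Y_{v,Q}\equiv0$ for all $v\in P\setminus o$. For $v\in Q\setminus o$, it gives $Y_{v,P}\equiv-g$ if $v\in\{v_{L_0},v_{M_0}\}$, and $Y_{v,P}\equiv0$ otherwise. Thus (7), applied to $P$ and $Q$, reads $0\equiv-2g$. We now have $Y_{v,L}\equiv0$ for all $v\ne o$. Finally, (7) for $P$ and any inner line $M$ yields $Y_{o,M}\equiv0$. □

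**Theorem 5.** *Let $n\ge3$.*

*(i) For every $e\in\mathcal E_n$, the inequality $y_e\ge0$ defines a facet of $\mathcal{QAP}_n$.*

*(ii) The bounds $0\le x_v\le1$ and $y_e\le1$ follow from (1) and $y\ge0$.*

*Proof.* (i) After permuting rows and columns, we may assume $e=[1,1,2,2]$. The vertices outside the face $y_e=0$ then correspond to the group $H$ of permutations fixing $1$ and $2$. In particular, the face is proper and nonempty. It suffices to show that every form $f$ vanishing on the face agrees on $\mathcal{QAP}_n$ with a multiple of $y_e$. Writing $f(\pi)$ for the value at the vertex of $\pi$, we thus have to show that $f$ is constant on $H$.

Let $\pi\in H$, let $a,b\ge3$ be distinct indices, and let $G$ be the group of permutations of $\{1,2,a,b\}$. Then

$$
\sum_{\sigma\in G}\operatorname{sgn}(\sigma)\,f(\pi\circ\sigma)=0. \tag{8}
$$

To see this, note that each term of $f$ depends on the values of a permutation at no more than two indices. Some transposition $\tau\in G$ fixes these indices, and the contributions of $\sigma$ and $\sigma\circ\tau$ to that term cancel.

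Since $f$ vanishes outside $H$, equation (8) says that $f(\pi)=f(\pi\circ(a\,b))$. The transpositions $(a\,b)$ generate $H$, so $f$ is constant on $H$. This includes $n=3$, where $H$ has only one element.

(ii) For a line $L\not\ni v$ we have $x_v=y(v,L)\ge0$. The row sums of $x$ equal $1$, so $x_v\le1$. If $e=\{v,w\}$ and $L$ is the row of $w$, then $y_e\le y(v,L)=x_v\le1$. □

### 4.2 Basic Facial Structures of $\mathcal{QAP}^\star_{n^\star}$

Let $n^\star=n-1$. The star-polytope $\mathcal{QAP}^\star_{n^\star}$ of Jünger and Kaibel is the convex hull of the incidence vectors of all $n^\star$-cliques and $(n^\star-1)$-cliques of $\mathcal G_{n^\star}$. Such a clique meets at least one of any two parallel lines. Hence it satisfies the $2t=n^\star(n^\star-1)$ equations

$$
x(L)+x(M)-y(L,M)=1\qquad(L,M\text{ distinct parallel lines of }\mathcal V_{n^\star}). \tag{9}
$$

**Theorem 6.** *Let $n^\star\ge2$.*

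*(i) The affine hull of $\mathcal{QAP}^\star_{n^\star}$ is the solution set of (9).*

*(ii) We have $\dim(\mathcal{QAP}^\star_{n^\star})=\dim\big(\mathbb R^{\mathcal V_{n^\star}}\times\mathbb R^{\mathcal E_{n^\star}}\big)-\big(n^\star(n^\star-1)-1\big)$.*

*(iii) For every $e\in\mathcal E_{n^\star}$, the inequality $y_e\ge0$ defines a facet of $\mathcal{QAP}^\star_{n^\star}$.*

*Proof.* Let $P$ and $Q$ be the last row and column of $\mathcal V_n$, so that the inner nodes induce $\mathcal G_{n^\star}$. The inner parts of the $n$-cliques are exactly the $n^\star$-cliques and $(n^\star-1)$-cliques of $\mathcal G_{n^\star}$. Projection onto the coordinates of $\mathcal G_{n^\star}$ therefore maps $\mathcal{QAP}_n$ onto $\mathcal{QAP}^\star_{n^\star}$.

This projection is injective on the solutions of (1). Indeed, let $(x,y)$ be the difference of two solutions with the same image. Then $x$ is centered and vanishes on the inner nodes, so $x=0$. Consequently $y$ is centered, and the same reasoning gives $y(v,\cdot)=0$ for inner $v$. By symmetry, every $y(w,\cdot)$ then vanishes on the inner nodes, and so $y=0$.

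The two polytopes are thus affinely isomorphic, and (iii) follows from Theorem 5. The graph $\mathcal G_{n^\star}$ has $(n-1)^2$ nodes and $2t^2$ edges. By Theorem 4(ii), the codimension of $\mathcal{QAP}^\star_{n^\star}$ is $t^2-(t-1)^2=2t-1$, which is (ii).

For (i), it remains to show that (9) has rank at least $2t-1$. Take a dependency among its left-hand sides, with multipliers $a_I$ for the pairs $I$ of rows and $b_J$ for the pairs $J$ of columns. The coefficient of an edge in the block $I\times J$ gives $a_I+b_J=0$. As this holds for all $I$ and $J$, the dependencies form a space of dimension at most one. □

## 5 Conclusions

For $n\ge3$, the basic facts about $\mathcal{QAP}_n$ rest on two identities. The averaging formula (3) determines the affine hull and reduces the dimension to a count of centered forms. The alternating sum (8) gives the trivial facets. The star-transformation remains a useful tool for studying further facets, but these first questions can be settled without it.
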